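\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ac}{\overline{\mathcal{A}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ups}{\Upsilon}
\newcommand{\nq}[1]{\left\|#1\right\|_{4,\B}}

\begin{document}

\title{A short proof of the oracle property of the adaptive elastic-net\\ in a quantile model with diverging number of groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear quantile model with a diverging number of variable groups, the adaptive elastic-net estimator of Ciuperca (2018) selects the significant groups and estimates their coefficients with the same limit law as if these groups were known. We give a short, self-contained proof of this oracle property, with no additional restriction on the design, the errors or the number of groups. Selection follows from a Lipschitz bound for a convex function. Asymptotic normality follows from the fact that, given a quantile fit and the signs of its residuals, the errors are independent with explicit laws. Two conditions on the tuning parameters turn out to be superfluous. A bound on the true coefficients, used tacitly in the original proof, is replaced by a weaker condition, which we show to be necessary.
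\end{abstract}

\section{Introduction}

\subsection{Motivation and earlier work}

Quantile regression \citep{KB78,K05} requires no moments of the errors. When only some of the explanatory variables matter, it can be combined with the adaptive LASSO penalty of \citet{Z06}, as in \citet{WL09}. For least squares with a diverging number of parameters, \citet{ZZ09} add a quadratic penalty and obtain the adaptive elastic-net. For a quantile model with $n$ observations and a diverging number $g$ of variable groups, \citet{C16} studies the adaptive group LASSO and \citet{C18} the adaptive elastic-net. Our subject is the main result of the latter paper, its Theorem~3.2, which states consistent selection together with asymptotic normality of each linear combination of the significant coefficients.

The only earlier proof known to us is the original one. It expands the quantile process separately for the rate, the sparsity and the limit law, and it draws on Lemma~1 and on the proofs of Theorems~3 and~4 of \citet{C16}. Its last step neglects terms of order $o_\PP(g/n)$ in the normalized objective function. As written, this locates the minimizer only up to $o_\PP((g/n)^{1/2})$, whereas the limit law requires the precision $o_\PP(n^{-1/2})$ in the chosen direction. A further argument is therefore needed when $g\to\infty$.

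The usual tool would be a Bahadur representation, obtained from uniform bounds on the score process. In dimension $d$, the representations of \citet{W89} and \citet{HS00} need $d^3/n\to0$, with additional logarithmic factors. For more general models, see \citet{BCCF19} and the recent Theorem~5.1 of \citet{JHS26}, which assumes $d^3\xi_n^2=o(n^{1-\epsilon})$, where $\xi_n$ bounds the norm of the regressors. These results do not cover the theorem in question, whose assumptions allow any $d=o(n^{1/2})$. Weaker growth conditions are known for designs with a special structure, such as panels with fixed effects \citep{GGV20,CW26}. The last of these papers combines exact calculations on order statistics with convexity, and is close in spirit to ours.

\subsection{Contribution of the present paper}

We prove the theorem over its whole range in three steps.
\begin{enumerate}
\item One crude bound on the quantile process gives the rate of the preliminary estimator, the rate of the penalized estimator and consistent selection.
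\item For a deterministic penalty, we condition on the fit and on the signs of the residuals. The errors remain independent, and two one-dimensional integrals reduce the remainder of the score to sums of independent centered variables.
\item In a given direction, the adaptive estimator lies between two estimators with deterministic penalties, up to a negligible error.
\end{enumerate}
The proof needs no chaining and no uniform expansion of the score. Apart from the central limit theorem, the only result quoted is the textbook contraction inequality, and it enters only in the first step.

Several ingredients have antecedents. The contraction inequality was applied to the quantile loss by \citet{BC11}, and localization by convexity is classical \citep{HP93}. \citet{KB78} observed that a quantile fit does not change when responses are moved without crossing it. The conditional independence that we derive from this is a regression form of the Markov property of order statistics; \citet{BR16} and \citet{LM22} use an analogous property of random convex hulls. Our treatment of the interpolated observations was suggested by Stein-type identities \citep{BZ21}, since the number of these observations is the divergence of the fit \citep{LLZ07}. We have not seen this conditioning used to prove normality in diverging dimension.

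Section~\ref{sec:model} gives the model, the notation and the assumptions. Section~\ref{sec:asymp} defines the estimator and states the theorem. The proofs are collected in Section~\ref{sec:proofs}.

\section{Model}\label{sec:model}

We observe
\[
Y_i=\X_i^\top\beta^0+\eps_i,\qquad i=1,\dots,n,
\]
where the vectors $\X_i\in\R^{gp}$ are deterministic and $\beta^0=(\beta^0_1,\dots,\beta^0_g)$ consists of $g$ groups of fixed size $p$. The number $g$, the design and $\beta^0$ may depend on $n$. For a fixed $\tau\in(0,1)$, let $\psi(y)=\tau-\ind_{y<0}$ and $\rho_\tau(y)=y\psi(y)$. The quantile estimator $\widetilde\beta$ is any measurable minimizer of
\[
G_n(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-\X_i^\top\beta).
\]
The set of significant groups is $\A=\{j:\beta_j^0\ne0\}$.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$. The complement of $\A$ is $\Ac$, and $v_\A$ is the subvector of $v$ formed by the groups in $\A$. Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The letter $C$ stands for positive constants independent of $n$.

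\subsection{Assumptions}

The following assumptions are those of \citet{C18}.
\begin{description}
\item[(A1)] The $\eps_i$ are i.i.d., with distribution function $F$ and density $f$, and $F(0)=\tau$. In a neighbourhood of $0$, the density is positive and has a bounded derivative.
\item[(A2)] The eigenvalues of $n^{-1}\sum_i\X_i\X_i^\top$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$.
\item[(A3)] $(g/n)^{1/2}\max_i\|\X_i\|\to0$.
\item[(A4)] $g=O(n^c)$ for some $c\in[0,1)$.
\item[(A5)] $h_0\equiv\min_{j\in\A}\|\beta_j^0\|\ge Mn^{\alpha}$ for some $M>0$ and $\alpha>(c-1)/2$.
\end{description}

\section{Asymptotic properties}\label{sec:asymp}

Fix $\gamma>0$ and let $\lambda_{1n}>0$, $\lambda_{2n}\ge0$. The adaptive elastic-net group quantile estimator $\widehat\beta$ is any measurable minimizer of
\[
E_n(\beta)=G_n(\beta)+\lambda_{1n}\sum_{j=1}^g\|\widetilde\beta_j\|^{-\gamma}\|\beta_j\|+\lambda_{2n}\|\beta\|^2,
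\]
with the convention $\infty\cdot0=0$. It selects the groups $\widehat\A_n=\{j:\widehat\beta_j\neq0\}$. From the conditions of \citet{C18} on the tuning parameters we keep
\begin{equation}\label{tuning}
\lambda_{1n}n^{(c-1)/2-\alpha\gamma}\to0,\qquad
\lambda_{2n}n^{(c-1)/2}\to0,\qquad
\lambda_{1n}n^{(1-c)(1+\gamma)/2-1}\to\infty .
\end{equation}
The others, namely $\lambda_{kn}\to\infty$ and $\lambda_{kn}|\A|n^{-(1+c)/2}\to0$ for $k=1,2$, will not be needed.

When the original proof estimates the quadratic penalty, it treats $\max_j\|\beta^0_j\|$ as bounded, although this is not listed among the hypotheses. We use only
\begin{equation}\label{size}
n^{-1/2}\lambda_{2n}\|\beta^0\|\to0,
\end{equation}
which follows from (A4) and \eqref{tuning} whenever $\max_j\|\beta_j^0\|$ is bounded.

\begin{theorem}\label{main}
Under (A1)--(A5), \eqref{tuning} and \eqref{size}, the following hold.

\noindent(i) $\PP[\widehat\A_n=\A]\to1$.

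\noindent(ii) Let $\Ups=n^{-1}\sum_i\X_{i,\A}\X_{i,\A}^\top$. For every deterministic sequence of unit vectors $u\in\R^{p|\A|}$,
\[
n^{1/2}(u^\top\Ups^{-1}u)^{-1/2}\,u^\top(\widehat\beta-\beta^0)_\A\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\big(0,\tau(1-\tau)f^{-2}(0)\big).
\]
\end{theorem}

Condition \eqref{size} excludes no case in which the conclusion is true.

\begin{remark}\label{necessary}
Under (A1)--(A5) and \eqref{tuning}, conclusion (ii) implies \eqref{size}.
\end{remark}

The condition does have to be stated. The example $g=p=1$, $\X_i=1$, $\beta^0=n$, $c=\alpha=0$, $\gamma=1$, $\lambda_{1n}=\lambda_{2n}=n^{1/4}$, with errors as in (A1), satisfies all the hypotheses listed in \citet{C18} but violates \eqref{size}, and hence (ii).

\section{Proofs}\label{sec:proofs}

Put $x_i=n^{-1/2}\X_i$ and $\kappa=\max_i\|x_i\|$. By (A2), for all vectors $w$ and real numbers $y_i$,
\begin{equation}\label{design}
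\sum_i(x_i^\top w)^2\le M_0\|w\|^2,\qquad
\Big\|\sum_iy_ix_i\Big\|^2\le M_0\sum_iy_i^2,\qquad
\sum_i\|x_i\|^2\le Cg .
\end{equation}
We use the symmetrization and contraction inequalities in the following form.

\begin{theorem}[{\citealp[Lemma 6.3 and Theorem 4.12]{LT91}}]\label{contraction}
Let $\phi_1,\dots,\phi_n$ be independent random $1$-Lipschitz functions on $\R$ that vanish at $0$. For $r>0$,
\[
\E\sup_{\|\theta\|\le r}\Big|\sum_i\big(\phi_i(x_i^\top\theta)-\E\phi_i(x_i^\top\theta)\big)\Big|\le4r\Big(\sum_i\|x_i\|^2\Big)^{1/2}.
\]
\end{theorem}

We also use the fact that, for independent centered real variables $\xi_i$ and deterministic vectors $v_i$,
\begin{equation}\label{fourth}
\E\Big\|\sum_i\xi_iv_i\Big\|^4\le3\max_i\E\xi_i^4\ \Big(\sum_i\|v_i\|^2\Big)^2 .
\end{equation}
Indeed, a term of the expansion has mean zero unless its four indices pair off, which can happen in three ways.

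Let $R=K_ng^{1/2}$ and $\delta=n^{-1/2}R$. For $K_n=1$, assumptions (A3)--(A5) and \eqref{tuning} give
\begin{equation}\label{radius}
\kappa R\to0,\qquad \delta\to0,\qquad \frac{\delta}{h_0}\to0,\qquad
(\lambda_{1n}h_0^{-\gamma}+\lambda_{2n})\,\delta\to0,\qquad
\frac{\lambda_{1n}}{n\delta^{1+\gamma}}\to\infty ,
\end{equation}
where $h_0=\infty$ if $\A$ is empty. We fix a sequence $K_n\to\infty$ so slow that \eqref{radius} still holds. We work with $\theta=n^{1/2}(\beta-\beta^0)$ and the convex process
\[
L(\theta)=G_n(\beta)-G_n(\beta^0)=\sum_i\big[\rho_\tau(\eps_i-x_i^\top\theta)-\rho_\tau(\eps_i)\big].
\]
Recall that a convex function which vanishes at $0$ and is positive on the sphere $\|\theta\|=R$ has all its minimizers inside that sphere.

\begin{lemma}\label{local}
There are a constant $\mu>0$ and events $\Omega_n$, with $\PP[\Omega_n]\to1$, on which $L\ge\mu R^2$ on the sphere $\|\theta\|=R$ and $L$ is $CR$-Lipschitz on the ball $\|\theta\|\le R$.
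\end{lemma}

\begin{proof}
We have $\E L(\theta)=\sum_i\int_0^{x_i^\top\theta}(F(y)-\tau)\,dy$. Since $\kappa R\to0$, (A1) and (A2) give $2\mu\|\theta\|^2\le\E L(\theta)\le C\|\theta\|^2$ for $\|\theta\|\le2R$, with $\mu=f(0)m_0/8$. Let $\Omega_n$ be the event that $|L-\E L|\le\mu R^2$ throughout this larger ball. By Theorem~\ref{contraction} and Markov's inequality, $1-\PP[\Omega_n]\le Cg^{1/2}/R\to0$. On $\Omega_n$ the lower bound is immediate, and any nonzero subgradient $v$ of $L$ at a point $\theta$ with $\|\theta\|\le R$ satisfies $R\|v\|\le L(\theta+Rv/\|v\|)-L(\theta)\le CR^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}(i)]
We work on $\Omega_n$, where $\|\widetilde\beta-\beta^0\|<\delta$ by Lemma~\ref{local}. The vector $\widehat\theta=n^{1/2}(\widehat\beta-\beta^0)$ minimizes
\begin{equation}\label{objective}
E_n(\beta^0+n^{-1/2}\theta)-E_n(\beta^0)=L(\theta)+P_1(\theta_\A)+P_2(\theta_{\Ac}),
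\end{equation}
where $P_1$ and $P_2$ collect the increments of both penalties over $\A$ and $\Ac$ respectively. The weights on $\Ac$ are at least $\delta^{-\gamma}$, so
\begin{equation}\label{inactive}
P_2(\theta_{\Ac})\ge\frac{\lambda_{1n}}{n\delta^{1+\gamma}}\,R\,\|\theta_{\Ac}\| .
\end{equation}
For $j\in\A$ and $v\in\R^p$, since $\delta/h_0\to0$,
\[
\big|\|\widetilde\beta_j\|^{-\gamma}-\|\beta^0_j\|^{-\gamma}\big|\le \frac{C\|\widetilde\beta_j-\beta_j^0\|}{h_0^{\gamma+1}},\qquad
0\le\|\beta_j^0+v\|-\|\beta_j^0\|-\frac{v^\top\beta_j^0}{\|\beta_j^0\|}\le\frac{\|v\|^2}{2h_0}.
\]
Define the deterministic vector $a=(a_j)_{j\in\A}$ by $a_j=n^{-1/2}(\lambda_{1n}\|\beta_j^0\|^{-\gamma-1}+2\lambda_{2n})\beta_j^0$. Taking $v=n^{-1/2}\theta_j$ and summing over $j$ with the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{active}
\sup_{\|\theta_\A\|\le R}|P_1(\theta_\A)-a^\top\theta_\A|\le(C\lambda_{1n}h_0^{-\gamma-1}+\lambda_{2n})\,\delta^2\to0 .
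\end{equation}
Moreover, $\|a\|\le\lambda_{1n}h_0^{-\gamma}\delta+2n^{-1/2}\lambda_{2n}\|\beta^0\|\to0$.

On the sphere $\|\theta\|=R$, the function \eqref{objective} is thus at least $\mu R^2-\|a\|R-o(1)>0$. Hence $\|\widehat\beta-\beta^0\|<\delta<h_0$, and every group in $\A$ is selected. If $\widehat\theta_{\Ac}$ were nonzero, replacing it by $0$ would increase $L$ by at most $CR\|\widehat\theta_{\Ac}\|$ and, by \eqref{inactive} and \eqref{radius}, would decrease $P_2$ by more. So $\widehat\theta_{\Ac}=0$.
\end{proof}

For the proof of (ii) we discard the coordinates in $\Ac$. Thus $x_i=n^{-1/2}\X_{i,\A}$ and $\Ups=\sum_ix_ix_i^\top$. The bound $\|x_i\|\le\kappa$, relations \eqref{design} and Lemma~\ref{local} remain valid. For a deterministic vector $b$, let $\theta(b)$ be the minimizer of
\[
L(\theta)+b^\top\theta+\|\theta\|^2/(2n).
\]
The last term serves only to make the minimizer exist, be unique and depend continuously on the errors. Put $t_i=x_i^\top\theta(b)$. The minimizer is characterized by the Karush--Kuhn--Tucker conditions
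\begin{equation}\label{KKT}
\sum_i(\tau-s_i)x_i=b+\theta(b)/n\quad\text{for some } s_i \text{ with }\ \ind_{\eps_i<t_i}\le s_i\le\ind_{\eps_i\le t_i}.
\end{equation}
Let $T$ consist of $\theta(b)$ and of the signs, in $\{-1,0,1\}$, of the $n$ residuals $\eps_i-t_i$. Let $I_i$ be the one among $(-\infty,t_i)$, $\{t_i\}$, $(t_i,\infty)$ that contains $\eps_i$. It is determined by $T$.

\begin{lemma}\label{markov}
Given $T$, the errors are independent. If $I_i$ is a half-line, the conditional law of $\eps_i$ is the law $F$ conditioned on $I_i$. Otherwise $\eps_i=t_i$.
\end{lemma}

\begin{proof}
Conditions \eqref{KKT} remain true when the error vector moves within $I_1\times\dots\times I_n$. These boxes are therefore exactly the level sets of $T$. Fix all the errors except $\eps_i$. The level sets then partition the $\eps_i$-axis into single points and half-lines, and there are at most two half-lines because they are disjoint. Observing $T$ amounts to observing which piece contains $\eps_i$. So $\eps_i$ has the stated law given $T$ and the other errors. For each $i$ this law depends on $T$ alone, which proves the conditional independence.
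\end{proof}

\begin{proposition}\label{linear}
Let $Z=\sum_i\psi(\eps_i)x_i$. For all deterministic sequences $b$ and $w$ of bounded norm,
\[
w^\top\theta(b)=f(0)^{-1}w^\top\Ups^{-1}(Z-b)+o_\PP(1).
\]
\end{proposition}

\begin{proof}
The event $\B=\{\|\theta(b)\|\le R\}$ is determined by $T$, and it contains $\Omega_n$ by Lemma~\ref{local}. We work on $\B$, where $|t_i|\le\eta/2$ with $\eta=2\kappa R\to0$. Write $\E_T$ for expectation given $T$, and $\nq{\xi}=(\E[\|\xi\|^4\ind_\B])^{1/4}$. By Jensen's inequality, $\E_T$ does not increase this seminorm. Set
\[
D=\sum_i(F(t_i)-\tau)x_i,\qquad V=D+b+\theta(b)/n=\sum_i(F(t_i)-s_i)x_i ,
\]
where the last equality is \eqref{KKT}. Steps 1 and 2 show that, uniformly over deterministic unit vectors $v$,
\begin{equation}\label{claim}
\nq{v^\top(V-Z)}\le C\eta^{1/4}.
\end{equation}
Put $v_i=v^\top x_i$, so that $\sum_iv_i^2\le M_0$.

\medskip\noindent\emph{Step 1: the score as a conditional expectation.} Define
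\[
k(y)=\begin{cases}F(-\eta)-1,&y<-\eta,\\ 2F(y)-1,&|y|\le\eta,\\ F(\eta),&y>\eta.\end{cases}
\]
For $|t|\le\eta$, direct integration gives
\[
\int_t^\infty k\,dF=-\int_{-\infty}^tk\,dF=F(t)(1-F(t)).
\]
Hence $k(\eps_i)$ is centered and, by Lemma~\ref{markov}, $\E_Tk(\eps_i)=F(t_i)-s_i$ whenever $\eps_i\ne t_i$. When $\eps_i=t_i$, the two sides differ by at most $1$. With $N=\sum_i|v_i|\ind_{\eps_i=t_i}$, it follows that
\[
|v^\top(V-Z)|\le N+\Big|\sum_iv_i\big(k(\eps_i)-\E_Tk(\eps_i)\big)\Big|+\Big|\sum_iv_i\big(k(\eps_i)-\psi(\eps_i)\big)\Big| .
\]
Given $T$, the variables $k(\eps_i)$ are independent and bounded by $1$, and each is constant outside an event of conditional probability at most $C\eta$. Their conditional fourth central moments are thus at most $C\eta$. The variables $k(\eps_i)-\psi(\eps_i)$ are independent, centered and bounded, and they are $O(\eta)$ unless $|\eps_i|\le\eta$. Their fourth moments are also at most $C\eta$. By \eqref{fourth}, applied conditionally on $T$ for the first sum, both sums have seminorm at most $C\eta^{1/4}$.

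\medskip\noindent\emph{Step 2: the interpolated observations.} Define
\[
k_1(y)=\frac{1-2|y|/\eta}{f(y)}\,\ind_{|y|<\eta},\qquad k_2(y)=\frac{\operatorname{sign}(y)}{f(y)}\,\ind_{|y|<\eta}.
\]
Both $k_1(\eps_i)$ and $k_2(\eps_i)$ are centered, with fourth moments at most $C\eta$. For $|t|\le\eta/2$, the function $(k_1+tk_2/\eta)f$ is almost everywhere the derivative of the Lipschitz function $y\mapsto(y-t)(1-|y|/\eta)_+$. Its integral over each of $(-\infty,t)$ and $(t,\infty)$ is therefore zero, and Lemma~\ref{markov} gives
\[
\E_Tk_1(\eps_i)+\frac{t_i}{\eta}\,\E_Tk_2(\eps_i)=\frac{1-|t_i|/\eta}{f(t_i)}\,\ind_{\eps_i=t_i}\ge C^{-1}\ind_{\eps_i=t_i}.
\]
Multiplying by $|v_i|$ and summing, we get
\[
C^{-1}N\le\E_T\sum_i|v_i|k_1(\eps_i)+\eta^{-1}\,\theta(b)^\top\,\E_T\sum_i|v_i|k_2(\eps_i)x_i .
\]
By \eqref{fourth}, $\nq{N}\le C\eta^{1/4}(1+R\kappa/\eta)\le C\eta^{1/4}$. This proves \eqref{claim}.

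\medskip\noindent\emph{Step 3: linearization of $F$.} Let $\Delta=f(0)\Ups\theta(b)-D$ and $Q=\sum_it_i^4$. Since $|F(t_i)-\tau-f(0)t_i|\le Ct_i^2$, relations \eqref{design} give $\|\Delta\|^2\le CQ$. They also give $Q\le C\kappa^2R^4$. From $f(0)t_i=x_i^\top\Ups^{-1}(D+\Delta)$ we obtain
\[
Q\le C\sum_i(x_i^\top\Ups^{-1}D)^4+C\kappa^2\|\Delta\|^4\le C\sum_i(x_i^\top\Ups^{-1}D)^4+C(\kappa R)^4Q .
\]
The last term is at most $Q/2$. By \eqref{claim} and \eqref{fourth}, $\nq{v^\top D}\le C$ for all deterministic unit vectors $v$. Consequently,
\[
\E[Q\ind_\B]\le C\sum_i\|x_i\|^4\le C\kappa^2g\to0,
\]
so $\|\Delta\|=o_\PP(1)$. Finally,
\[
f(0)\Ups\theta(b)=Z-b+(V-Z)+\Delta-\theta(b)/n .
\]
We multiply by $w^\top\Ups^{-1}$ and conclude by \eqref{claim}, since $R/n\to0$ and $\PP[\B]\to1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}(ii)]
Let $w=(u^\top\Ups^{-1}u)^{-1/2}u$, which has bounded norm by (A2). On $\Omega_n$, the proof of (i) shows that $\widehat\theta_\A$ minimizes $L+P_1$ and lies in the ball of radius $R$. By \eqref{active} and $\delta\to0$, there is a deterministic positive sequence $e_n\to0$ such that, on $\Omega_n$ and throughout this ball,
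\[
\big|P_1(\theta)-a^\top\theta-\|\theta\|^2/(2n)\big|\le e_n^2 .
\]
The points $\theta^\pm=\theta(a\mp e_nw)$ also lie in the ball. We compare $\widehat\theta_\A$ with $\theta^\pm$ in each of their two objective functions and add the two inequalities. The process $L$ cancels, leaving $\pm e_nw^\top(\widehat\theta_\A-\theta^\pm)\le2e_n^2$, that is,
\[
w^\top\theta^--2e_n\le w^\top\widehat\theta_\A\le w^\top\theta^++2e_n .
\]
Proposition~\ref{linear}, applied to both bounds, yields
\begin{equation}\label{expansion}
w^\top\widehat\theta_\A=f(0)^{-1}w^\top\Ups^{-1}(Z-a)+o_\PP(1).
\end{equation}
The variable $w^\top\Ups^{-1}Z$ has variance $\tau(1-\tau)$ and is a sum of independent centered terms bounded by $C\kappa\to0$. Since $\|a\|\to0$, Lindeberg's central limit theorem completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Remark \ref{necessary}]
Suppose that $\ell_n=2n^{-1/2}\lambda_{2n}\|\beta^0\|$ exceeds a constant $\ell>0$ along a subsequence, and take $u=\beta^0_\A/\|\beta^0\|$. The quadratic penalty contributes the linear term $\ell_nu^\top\theta_\A$ to \eqref{objective}. Replace $\ell_n$ by $\ell$ in this term, and let $\theta^*$ minimize the new function. Adding the two minimality inequalities gives $u^\top\widehat\theta_\A\le u^\top\theta^*_\A$.

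The derivation of \eqref{expansion} needs only that $a$ is deterministic and of bounded norm. It thus applies to $\theta^*$, with $a=\ell u+o(1)$. As $w^\top\Ups^{-1}u=(u^\top\Ups^{-1}u)^{1/2}\ge M_0^{-1/2}$, we get
\[
w^\top\widehat\theta_\A\le f(0)^{-1}\big(w^\top\Ups^{-1}Z-\ell M_0^{-1/2}\big)+o_\PP(1).
\]
Along the subsequence, $\limsup\PP[w^\top\widehat\theta_\A\ge0]<1/2$, so (ii) fails.
\end{proof}

\end{document}
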